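# On Decoding Without Undetected Errors in a Vector Disjunctive Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multiple-access system of [1], whose decoder may fail but never outputs a wrong message. Let $C$ be the capacity of the channel that one user sees in one subrange. For fixed system parameters, we construct linear codes of rate $C-\varepsilon$ and length polynomial in $1/\varepsilon$. They are decoded with no undetected errors, and with failure probability at most $\varepsilon$, in time $\exp(O(\varepsilon^{-1/3}\log^{3/2}(1/\varepsilon)))$. For alphabet size $q\ge3$, the same performance forces the reduced-complexity decoder of [1] to search $\exp(\Omega(\varepsilon^{-2}))$ words, and forces the trellis of any linear code to have $\exp(\Omega(\varepsilon^{-1}))$ states. Our method also comes within $\varepsilon$ of the capacity of any fixed binary Z-channel in time $\exp(O(\varepsilon^{-1/2}\log(1/\varepsilon)))$.

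## I. Introduction

A noiseless vector disjunctive channel has $S\ge2$ users and $Q$ subchannels. In every time slot, or tact, each user sends a binary vector of length $Q$, and the receiver observes
$$\mathbf y=\mathbf x_1\vee\dots\vee\mathbf x_S .$$
This idealizes pulse position modulation with energy detection. With inputs of weight one it is the A channel [2].

Interference can add pulses but cannot remove them. A receiver can therefore avoid errors altogether: it outputs a codeword only if no other codeword is covered by the output, and otherwise declares a failure. This is known as zero-undetected-error decoding [3]–[5].

The system of [6] applies this rule to randomly permuted Kautz–Singleton codes [7], using exhaustive search. Algebraic list decoding [8] is faster but supports fewer users. Frolov, Zyablov, Sidorenko and Fischer [1] give each user several subranges of $q$ subchannels. To reduce complexity, they search only an inner code and let an outer code correct the resulting erasures. The same architecture has recently been used for DNA storage [9].

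This architecture is expensive near capacity. At gap $\varepsilon$ the inner code needs dimension of order at least $\varepsilon^{-2}$. Classical trellis decoding [10] lowers the logarithm of the complexity to about $\varepsilon^{-1}$. Tree codes for the A channel are studied in [11], [12], and iterative decoding with sets as messages in [13].

Polar codes [14] have complexity polynomial in $1/\varepsilon$ [15]–[17], but their decoder can err. A checksum makes undetected errors rare without excluding them. To exclude them, the decoder must certify that no second codeword is covered. For $q\ge3$ we know of no earlier way to do this at gap $\varepsilon$ in time $\exp(o(1/\varepsilon))$.

We prove three results, each for a fixed channel and $\varepsilon\to0$.

- With the signals of [1], gap $\varepsilon$ to the capacity of a subrange is reached in time $\exp(\varepsilon^{-1/3+o(1)})$, at polynomial code length (Theorem 1).
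- For $q\ge3$, neither the concatenated decoder of [1] nor decoding on the full trellis of a linear code can match this (Theorem 2).
- On the memoryless binary Z-channel, gap $\varepsilon$ to the Shannon capacity is reached in time $\exp(\varepsilon^{-1/2+o(1)})$ (Theorem 3).

Here is the idea, up to logarithmic factors. A tree decoder with lists of size $q^d$ can absorb the fluctuations of about $d^2$ channel symbols. Reducing each list to a single word would waste about one check symbol per list. We instead merge the lists in pairs. A merge leaves one list and one symbol that is either known or erased. It wastes redundancy only when the product of the two list sizes is close to $q^d$, which has probability about $1/d$. The loss per channel symbol is thus about $d^{-3}$.

The components are known. The merging transform is the polar transform with random multipliers of [18], the set operations are those of [13], and the outer layer is a generalized concatenation [19]. The new part is their combination and the accounting of the loss.

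## II. Signal-Code Construction

### A. Kautz–Singleton signals

Let $q$ be a prime power. As in [1], each user has $m$ subranges of $q$ subchannels, with $mq\le Q$. A symbol $x\in\mathbb F_q$ is sent as one pulse in position $x$ of a subrange. In every tact the user's vector undergoes a fresh uniform permutation, known to that user's receiver. All $S$ users transmit in every tact.

We send a separate codeword in each subrange, one symbol per tact. After undoing the permutation, the receiver sees the set $A\ni x$ of occupied positions of the subrange.

Call a memoryless channel a *set channel* if it draws a size from a fixed law and then outputs a uniform subset $A\subseteq\mathbb F_q$ of that size containing the input. A subrange is a set channel, with or without block synchronization. Sizes 1 and 2 both have positive probability, and
$$\mathbb E|A|=1+(q-1)\beta,\qquad \beta=1-(1-m/Q)^{S-1}.$$
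The partial erasure channel of [13] is another example.

For a set channel put
$$h=\mathbb E\log_q|A|,\qquad \sigma^2=\operatorname{Var}\log_q|A|.$$
The uniform input is optimal by symmetry, and its posterior is uniform on $A$. Hence the capacity is $C=1-h$ in $q$-ary units.

We assume $\sigma>0$, so that $0<h<1$. Implied constants depend only on the channel, and $\varepsilon$ is always sufficiently small.

### B. Transmission

Choose
$$n=\lceil20\ln(1/\varepsilon)\rceil,\qquad G=2n,\qquad M=\lceil\varepsilon^{-3}\rceil,$$
$$t=\lceil n^2\varepsilon^{-2/3}\rceil,\qquad D=\lceil\sqrt{nt}\,\rceil,\qquad d=4D .$$
Then $d\le ht$, $M\le q^d$ and $tq^{-D}\le q^{-G}$. Identify $\mathbb F_q^d$ with the field $\mathbb F=\mathbb F_{q^d}$.

A word consists of $M$ *frames*. A frame consists of $2^n$ *blocks*, each of $t$ symbols. The total length is $N=M2^nt=O(\varepsilon^{-18})$. All random choices below are independent, and are made separately for each block and frame.

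*Inner checks.* Put $r_i=\max\{0,\lfloor hi\rfloor-2D\}$ for $0\le i\le t$. A block has $r_t$ linear checks. Check number $k$ has uniform coefficients on positions $1,\dots,i$, where $i$ is the first index with $r_i\ge k$, and zero coefficients elsewhere.

*Transform.* A block $x$ is a group of level 0. Its single output is $Hx\in\mathbb F$, where $H$ is a uniform $d\times t$ matrix. Two adjacent groups of level $k$, with outputs $(u_j)$ and $(u'_j)$, form a group of level $k+1$ with outputs
$$v_{2j-1}=u_j+\gamma_ju'_j,\qquad v_{2j}=u'_j,\qquad 1\le j\le2^k. \tag{1}$$
Here $\gamma_j$ is uniform in $\mathbb F\setminus\{0\}$. We call each application of (1) a *merge*. A frame is a group of level $n$.

*Outer checks.* For each $j\le2^n$, take the $j$th outputs of the $M$ frames. Apply to them $\tau_j$ Reed–Solomon checks over $\mathbb F$, so that any $\tau_j$ erasures can be filled. The numbers $\tau_j$ are fixed in (5) below.

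All checks are $\mathbb F_q$-linear. The list of their values is the *syndrome*, and the code is the set of words with zero syndrome.

### C. Reception

We describe the decoder for any transmitted word whose syndrome is known to the receiver.

*Step 1.* In each block, let $L_i$ be the set of prefixes in $A_1\times\dots\times A_i$ that agree with the first $r_i$ inner checks. Compute $L_i$ by extending $L_{i-1}$. Declare a failure if some $|L_i|$ exceeds $q^d$. The candidate set for the output of the block is $HL_t$.

*Step 2.* Recover the outputs of the frames in order. Candidate sets are computed recursively. If $B,B'$ are the sets for $u_j,u'_j$ in (1), the sets for $v_{2j-1}$ and $v_{2j}$ are
$$B^-=B+\gamma_jB',\qquad B^+=\{b'\in B':v_{2j-1}-\gamma_jb'\in B\}. \tag{2}$$
The set $B^+$ is formed once $v_{2j-1}$ is known. The recursion is well defined because $v_1,\dots,v_{2j-2}$ determine all $u_i,u'_i$ with $i<j$.

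At output $j$, erase every frame whose candidate set is not a singleton. Declare a failure if there are more than $\tau_j$ erasures. Otherwise fill them using the outer checks.

*Step 3.* Invert (1) to obtain $Hx$ in every block. Output the element of $L_t$ with this image, or declare a failure if there are several.

By induction, every candidate set contains the true value. So the decoder never errs, whatever the random choices were. Its running time is at most $q^{2d}\operatorname{poly}(1/\varepsilon)$.

### D. Probability of failure

We take the transmitted word to be independent of the random checks. For the linear code it suffices to consider the zero word, since the channel and the decoder commute with translation by a codeword. In the analysis, all sets are defined using the true earlier outputs and without stopping at a failure.

We attach to each candidate set a *label* in $[0,d]$ that depends only on the channel output. A label is *proper* if it lies in $(0,d)$.

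In a block, put $\Sigma_i=\sum_{l\le i}\log_q|A_l|$. The block is *typical* if $|\Sigma_i-hi|\le D$ for all $i\le t$. Its label $a$ is $\Sigma_t-r_t$ if it is typical, and $d$ otherwise.

**Lemma 1.** *A block is atypical with probability at most $2te^{-2n}$, and $\mathbb Ea\le ht-r_t+O(1)$. Given a typical output, $a$ is proper and, on average over the checks,*
$$\mathbb E|L_i|\le2q^{3D+1}\quad(i\le t),\qquad \mathbb E|L_t|\le(1+q^{-G})q^a .$$

*Proof.* The first claim follows from Hoeffding's inequality and a union bound. Since $\Sigma_t-r_t\ge-t$, we get
$$\mathbb Ea\le ht-r_t+(d+t)\,2te^{-2n}.$$

Fix a typical output and put $w_i=\Sigma_i-r_i$. Then $w_i\le3D+1$ for all $i$, and $w_i\ge D$ whenever $r_i>0$. In particular $a=w_t$ is proper.

If $r_i=0$, then $|L_i|=q^{w_i}$. Suppose $r_i>0$. A prefix that first differs from the true one at position $j+1$ passes the checks with probability $q^{-(r_i-r_j)}$. We count three kinds of prefix.

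- Those with $r_j=0$ number at most $q^{\Sigma_i}$ in all, and contribute at most $q^{w_i}$.
- For each $j$ with $r_j>0$ there are at most $q^{\Sigma_i-\Sigma_j}$ prefixes. They contribute at most $q^{w_i-w_j}\le q^{w_i-D}$.
- The true prefix contributes $1\le q^{w_i-D}$.

Thus $\mathbb E|L_i|\le q^{w_i}(1+tq^{-D})\le q^{w_i}(1+q^{-G})$. ∎

Consider a merge with input labels $a,b$. It is *critical* if both are proper and $|a+b-d|\le G$. Define its output labels by
$$(a^-,a^+)=\begin{cases}(d,\;G)&\text{if the merge is critical},\\[2pt] \big(\min\{a+b,d\},\;\max\{a+b-d,0\}\big)&\text{otherwise.}\end{cases} \tag{3}$$
We use two properties of this rule.

- A critical merge increases the sum of the labels by at most $2G$. Every other merge preserves the sum.
- A merge has exactly one proper output if some input is proper, and none otherwise.

**Lemma 2.** *Given the channel output, a candidate set of level $k$ with label $a$ has expected size at most $\lambda_kq^a$, where*
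$$\lambda_k=(1+q^{-G})^{2^{k+1}-1}.$$

*Proof.* Level 0 follows from Lemma 1 and $|HL_t|\le q^d$. Note that $\lambda_{k+1}=\lambda_k^2(1+q^{-G})$.

In (2), the objects $B$, $B'$ and $\gamma_j$ are independent. The bound for $B^-$ follows from $|B^-|\le\min\{q^d,|B||B'|\}$.

If one input label is $0$ or $d$, then $a^+=\min\{a,b\}$, and we use $|B^+|\le\min\{|B|,|B'|\}$.

Now let both labels be proper. Subtract the true values, so that $B^+=B'\cap(-\gamma_j^{-1}B)$ and both sets contain zero. Averaging over $\gamma_j$ gives
$$1+\frac{(|B|-1)(|B'|-1)}{q^d-1}\le1+\frac{|B||B'|}{q^d}.$$
Hence
$$\mathbb E|B^+|\le1+\lambda_k^2q^{a+b-d}. \tag{4}$$
If $a+b-d<-G$, this is at most $\lambda_{k+1}$. If $|a+b-d|\le G$, it is at most $\lambda_{k+1}q^G$. If $a+b-d>G$, it is at most $\lambda_{k+1}q^{a+b-d}$. These bounds agree with (3). ∎

Let $z_j$ be the probability that the $j$th output of a frame has label 0. It does not depend on the random checks. Set
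$$\tau_j=\min\big\{M,\ \lceil(1-z_j+2\varepsilon)M\rceil\big\}. \tag{5}$$

**Lemma 3.** *On average over the checks, the decoder fails with probability at most $\varepsilon^{10}$.*

*Proof.* Some block is atypical with probability at most $M2^n\cdot2te^{-2n}\le2Mt\varepsilon^{20}$.

In a typical block, each event $|L_i|>q^d$ has probability at most $2q^{1-D}$, by Markov's inequality. A wrong element of $L_t$ has the true image under $H$ with probability $q^{-d}$, so the same bound holds for an ambiguity in Step 3. Over all blocks these events contribute at most $2(t+1)M2^nq^{1-D}$.

We have $\lambda_n\le\exp(2^{1-n})\le1+\varepsilon$. By Lemma 2, a final set with label 0 fails to be a singleton with probability at most $\varepsilon$. So a frame is erased at output $j$ with probability at most $1-z_j+\varepsilon$. The frames are independent. By Hoeffding's inequality, Step 2 contributes at most $2^ne^{-2\varepsilon^2M}$.

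Each of the three contributions is $o(\varepsilon^{10})$. ∎

### E. Code rate

At a given level and output index, the labels of distinct groups are independent and identically distributed. For such a label, let $z$, $e$ and $f$ be the probabilities that it is $0$, $d$ and proper, respectively. Superscripts $\pm$ refer to the two outputs of a merge of two such labels.

The next lemma shows that proper labels die out. Its potential extends the one used for polar codes on the erasure channel [15], [16].

**Lemma 4.** *The average of $f$ over the outputs of a frame is at most $2\varepsilon$.*

*Proof.* Put $g=\sqrt{(1-e)(1-z)}$, so that $f\le g\le1$. Rule (3) gives $f^-+f^+=2f-f^2$ and
$$z^-\ge z^2,\quad 1-e^-\le(1-e)^2,\quad e^+\ge e^2,\quad 1-z^+\le(1-z)^2 .$$
Therefore
$$\frac{g^-+g^+}{2}\le g\cdot\frac{\sqrt{(1-e)(1+z)}+\sqrt{(1+e)(1-z)}}{2}.$$
The square of the last fraction is
$$\tfrac12\Big(1-ez+\sqrt{(1-e^2)(1-z^2)}\Big)\le1-\tfrac14(e+z)^2 .$$
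The fraction itself is thus at most $1-(1-f)^2/8$.

It follows that the mean of $g+f$ over the two outputs is smaller than its input value by at least
$$\frac{g(1-f)^2}{8}+\frac{f^2}{2}\ge g\left(\frac{(1-f)^2}{8}+\frac{f^2}{2}\right)\ge\frac g{10}\ge\frac{g+f}{20}.$$
After $n$ levels the average is at most $2(19/20)^n\le2\varepsilon$. ∎

Next we bound the number of critical merges. Which lists meet depends on their labels, so anticoncentration at level 0 does not suffice by itself. We show that it survives on average over the output index.

**Lemma 5.** *The expected number of critical merges in a frame is at most $2n\omega2^n$, where $\omega=2G/(\sigma\sqrt t)$.*

*Proof.* Mark a proper output of a merge if the merge is critical or has a marked input. Labels of level 0 are unmarked. For a given level and index, let
$$\varphi=\sup_I\ \Pr\{\text{the label is proper, unmarked and in }I\},$$
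where $I$ ranges over closed intervals of length $2G$.

Since $\mathbb E\big|\log_q|A|-h\big|^3\le\sigma^2$, the Berry–Esseen inequality gives, at level 0,
$$\varphi\le\frac{2G}{\sigma\sqrt{2\pi t}}+\frac{2}{\sigma\sqrt t}\le\omega .$$

An unmarked proper label $a^-$ arises in one of two ways. It may be a copy of an unmarked proper input whose partner is 0. Or it may be the sum of two unmarked proper inputs. Conditioning on one input in the second case, we obtain
$$\varphi^-\le(2z+f)\varphi .$$
Likewise, an unmarked proper $a^+$ is a copy of an input whose partner is $d$, or is $a+b-d$. Hence
$$\varphi^+\le(2e+f)\varphi .$$
Adding gives $\varphi^-+\varphi^+\le2\varphi$. So the average of $\varphi$ is at most $\omega$ at every level.

A merge is critical and has an unmarked input with probability at most $2\varphi$. Each level has $2^{n-1}$ merges, divided equally among the input indices. The expected number of such merges in a frame is therefore at most $n\omega2^n$.

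Every other critical merge has two marked inputs, and so lowers the number of marked labels by one. That number starts at zero. It rises only at critical merges with two unmarked inputs, and then by one. Hence the other critical merges are no more numerous than those already counted. ∎

We can now count the checks. An output with label $a$ satisfies $d(1-z)\le\mathbb Ea+df$. By Lemmas 1, 4 and 5,
$$2^{-n}\sum_jd(1-z_j)\le ht-r_t+O(1)+4nG\omega+2d\varepsilon .$$
By (5), the number of $q$-ary checks per block is
$$r_t+\frac{d}{M2^n}\sum_j\tau_j\le ht+O(1)+4nG\omega+5d\varepsilon . \tag{6}$$
Here $d\le t$. Also, since $t^{3/2}\ge n^3/\varepsilon$,
$$4nG\omega=\frac{32n^3}{\sigma\sqrt t}\le\frac{32\varepsilon t}{\sigma}.$$
So (6) is at most $(h+O(\varepsilon))t$, and the code rate is at least $C-O(\varepsilon)$.

### F. Complexity and sum rate

**Theorem 1.** *Fix a set channel over $\mathbb F_q$ with $\sigma>0$. For all sufficiently small $\varepsilon>0$ and all $0<p\le1/2$, there is a linear code of rate at least $C-\varepsilon$ and length $O(\varepsilon^{-20}\log(1/p))$ with the following decoder. It never outputs a wrong codeword, fails with probability at most $p$ for every transmitted codeword, and runs in time*
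$$\exp\!\Big(O\big(\varepsilon^{-1/3}\log^{3/2}(1/\varepsilon)\big)\Big)\cdot\log^3(1/p).$$

*Proof.* By Lemma 3, some choice of the checks gives failure probability at most $\varepsilon$. The resulting code has dimension $K\ge(C-O(\varepsilon))N\ge1/\varepsilon$. It is decoded in time $q^{2d}\operatorname{poly}(1/\varepsilon)$, where $d=O(n^{3/2}\varepsilon^{-1/3})$.

Use it as the inner code of a concatenation, as in [1]. Take outer length $M'=\lceil\varepsilon^{-2}\ln(1/p)\rceil$. The Gilbert–Varshamov bound gives a linear outer code over $\mathbb F_{q^K}$ with distance greater than $2\varepsilon M'$ and rate $1-O(\varepsilon)$.

More than $2\varepsilon M'$ inner words fail with probability at most $e^{-2\varepsilon^2M'}\le p$. Otherwise Gaussian elimination fills the erasures in $O(M'^3)$ field operations. Finally, rescale $\varepsilon$ by a constant. ∎

**Remark 1.** The code has a description of size polynomial in its length. The decoder uses no precomputed tables.

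**Example 1.** In the multiple-access system, Theorem 1 gives the relative sum rate
$$\rho\ge S\frac mQ\,(C-\varepsilon)\log_2q,\qquad C\log_2q\ge\log_2\frac{q}{1+(q-1)\beta},$$
where the second inequality is Jensen's.

Let $S>q\ln2+1$ and let $Q$ be large. We may take $m/Q$ close to $1-2^{-1/(S-1)}$, which is at least $(\ln2)/S$. Then $\beta$ is close to $1/2$, and every relative sum rate below $\ln2\cdot\log_2\frac{2q}{q+1}$ is reached. For $q=64$ this value exceeds $0.677$. The closed-form guarantee of [1] at this load, with exhaustive search, is $\frac57\ln2\approx0.495$.

## III. Complexity of Earlier Decoders

The bounds of this section use standard arguments: the normal approximation [20] and the cutting of a trellis into segments [21]. They show that tuning the earlier decoders cannot give Theorem 1.

**Theorem 2.** *Fix a set channel with $q\ge3$ in which sizes 1 and 2 have positive probability. Let $\varepsilon$ be sufficiently small. Suppose a linear code of rate at least $C-\varepsilon$ is decoded with no undetected errors and with failure probability at most $\varepsilon$.*

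1. *If the code is a concatenation of linear codes, with inner words decoded separately and erased when ambiguous, then the inner dimension is at least $(C-2\varepsilon)\varepsilon^{-2}$.*
2. *In every case, its minimal trellis has more than $q^{1/(2\varepsilon)}$ states at some time.*

*Proof.* For a linear $(\ell,k)$ code, let $P$ be the probability that a second codeword is compatible with the output. The decoder must fail on this event. We need two facts.

*First,* $k(1-P)<C\ell$. Indeed, the posterior is uniform on the compatible codewords, so
$$k(1-P)\le I(X;Y)\le C\ell .$$
Equality on the right requires the output law of the uniform input on $\mathbb F_q^\ell$. Since all-singleton outputs can occur, the code must then be the whole space. In that case sets of size $2<q$ make the left inequality strict.

There are finitely many codes of each length. Hence codes with $k(1-P)\ge(C-2\varepsilon)\ell$ have $\ell\to\infty$ as $\varepsilon\to0$.

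*Second,*
$$1-P\le\mathbb E\min\{1,\ q^{\ell-k-\Sigma_\ell}\}. \tag{7}$$
To see this, fix the sizes $s_i=|A_i|$. There are $\prod_i\binom q{s_i}$ possible outputs. An output compatible with exactly one codeword has probability $q^{-k}/\prod_i\binom{q-1}{s_i-1}$. Multiplying gives (7).

By (7) and the central limit theorem, there is $c\in(0,1)$ such that, for large $\ell$,
$$k\ge C\ell-2\sqrt\ell\quad\Longrightarrow\quad P\ge c. \tag{8}$$
By (7) and the law of large numbers, $P\to1$ uniformly over $k\ge(1+c/2)C\ell$.

*Part 1.* Let the inner code have parameters $(\ell,k)$. Success requires the fraction of unerased inner words to be at least the outer rate. Markov's inequality gives
$$k(1-P)\ge(1-\varepsilon)(C-\varepsilon)\ell\ge(C-2\varepsilon)\ell . \tag{9}$$
Thus $\ell$ is large. The range $k\ge(1+c/2)C\ell$ contradicts (9), since there $P\to1$ and $k\le\ell$. In the range $C\ell-2\sqrt\ell\le k\le(1+c/2)C\ell$, (8) gives $k(1-P)\le(1-c/2)C\ell$, again a contradiction.

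Hence $(C-2\varepsilon)\ell\le k<C\ell-2\sqrt\ell$. This forces $\ell>\varepsilon^{-2}$ and proves the claim.

*Part 2.* The code length $N$ is large by the first fact. If $N\le\varepsilon^{-2}$, then (8) applies to the whole code, a contradiction.

Otherwise cut the coordinates into $J$ segments with lengths $\ell_j\in[\varepsilon^{-2}/4,\ \varepsilon^{-2}]$. Suppose all state spaces have dimension at most $s=1/(2\varepsilon)$. Let $k_j$ be the dimension of the subcode supported on segment $j$.

The codewords with zero state at every cut form the direct sum of these subcodes. Therefore $\sum_jk_j\ge(C-\varepsilon)N-Js$. For some $j$,
$$k_j\ge(C-\varepsilon)\ell_j-s\ge C\ell_j-2\sqrt{\ell_j}.$$
By (8), this subcode alone causes a failure with probability at least $c>\varepsilon$. ∎

For $q=2$ a set channel is an erasure channel, and Gaussian elimination already gives polynomial complexity.

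## IV. The Binary Z-Channel

We now drop the Kautz–Singleton structure. In the memoryless Z-channel, a one is always received correctly, and a zero becomes a one with probability $\beta$. Its zero-undetected-error capacity equals its Shannon capacity $C_Z$ [4].

**Theorem 3.** *Fix $0<\beta<1$. For all sufficiently small $\varepsilon>0$ there is a binary code of rate at least $C_Z-\varepsilon$, with length and encoding time polynomial in $1/\varepsilon$. Its decoder never errs, fails with probability at most $\varepsilon$ on a uniform message, and runs in time*
$$\exp\!\Big(O\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big)\Big).$$

*Proof.* Let $\mu$ be the optimal probability of sending a one, and let $H_2$ be the binary entropy function. Put
$$\nu=\mu+(1-\mu)\beta,\qquad\theta=\mu/\nu,\qquad h=\nu H_2(\theta).$$
Then $C_Z=H_2(\mu)-h$.

We use the construction of Section II with $q=2$ and the same $n$, $G$ and $M$. This time
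$$t=\lceil n/\varepsilon\rceil,\qquad\Delta=\lceil\sqrt{nt}\,\rceil,\qquad D=(c+1)\Delta,\qquad d=4D,$$
where the integer constant $c$ is chosen below.

*Blocks.* Let $\mathcal W$ consist of the words of length $t$ and weight $w=\lfloor\mu t\rfloor$ in which every prefix of length $i$ has weight within $\Delta$ of $\mu i$. Hoeffding's inequality for sampling without replacement gives $|\mathcal W|\ge\frac12\binom tw$. Hence
$$\log_2|\mathcal W|\ge t\big(H_2(\mu)-O(\varepsilon)\big).$$
The words of $\mathcal W$ can be indexed in polynomial time by dynamic programming.

Suppose first that the blocks are independent and uniform in $\mathcal W$, and that the receiver knows the syndrome. Let $L_i$ consist of the prefixes that are covered by the output $y$, obey the weight conditions up to position $i$, and agree with the first $r_i$ checks.

Call a block typical if every prefix of $y$ of length $i$ has weight within $2\Delta$ of $\nu i$. A block is atypical with probability at most $2te^{-2n}$. Give a typical block the label $a=\Sigma-r_t$, where
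$$\Sigma=w\log_2\frac1\theta+(|y|-w)\log_2\frac1{1-\theta}.$$
Give an atypical block the label $d$. Since $\mathbb E\Sigma=ht+O(1)$, we have $\mathbb Ea\le ht-r_t+O(1)$ as before.

*List sizes.* Fix a typical output. To count candidates, put independent Bernoulli$(\theta)$ bits on the ones of $y$. Every full candidate has probability $2^{-\Sigma}$, so there are at most $2^\Sigma$ of them.

On a segment of length $\ell$, the weight of $y$ is within $4\Delta$ of $\nu\ell$. The weight of a candidate is within $2\Delta$ of $\mu\ell$. The same argument therefore bounds the number of candidate segments by $2^{h\ell+c\Delta}$, for a constant $c$ depending only on $\beta$. Enlarge $c$ so that also $|\Sigma-ht|\le c\Delta$. Then $D\le a\le3D$.

Split the prefixes by their first difference from the true word, as in Lemma 1. Those with $r_j>0$, together with the true prefix, contribute at most
$$t\,2^{c\Delta+1}\le2^{D-G}$$
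to $\mathbb E|L_i|$. The others contribute at most $2^{hi+c\Delta-r_i}\le2^{3D+1}$, and at most $2^a$ when $i=t$. So all conclusions of Lemma 1 hold. Lemmas 2–4 follow with the same proofs.

*Syndrome length.* We replace Lemma 5 by a simpler bound. Every critical merge lowers the number of proper labels by one, so a frame has at most $2^n$ critical merges. The term $4nG\omega$ in (6) is thus replaced by $2G\le4\varepsilon t$. The syndrome of a word of length $N$ has at most $(h+O(\varepsilon))N$ bits.

*Delivering the syndrome.* We use chaining [22]. Send $\lceil1/\varepsilon\rceil$ words. The block indices of each word carry new data and the syndrome of the preceding word. Shift every block index by an independent uniform offset modulo $|\mathcal W|$, chosen as part of the code. The blocks are then independent, uniform, and independent of the checks.

Send the last syndrome using the map $0\mapsto01$, $1\mapsto10$, which turns the channel into an erasure channel. A random linear code of rate $(1-\beta)/2$ delivers it in $O(N)$ channel uses, with no errors and exponentially small failure probability.

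Decode the words in reverse order. The rate is $H_2(\mu)-h-O(\varepsilon)$, and Lemma 3 bounds the failure probability by $O(\varepsilon^9)$. Fix checks and offsets that attain this average. Since $d=O(n\varepsilon^{-1/2})$, rescaling $\varepsilon$ completes the proof. ∎

## V. Conclusion

For the Kautz–Singleton signals of [1] with fixed system parameters, gap $\varepsilon$ to the capacity of a subrange can be reached without undetected errors in time $\exp(\varepsilon^{-1/3+o(1)})$. The construction needs no feedback or block synchronization. For $q\ge3$, the corresponding exponents of $1/\varepsilon$ are at least 2 for the concatenated decoder of [1] and at least 1 for decoding on the full trellis of a linear code. For the binary Z-channel we obtain the exponent $1/2$.

These results are asymptotic, and the code lengths have not been optimized. We have not proved that $1/3$ or $1/2$ is the best possible exponent. In particular, it remains open whether complexity polynomial in $1/\varepsilon$ is possible without undetected errors on these channels.

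## References

[1] A. Frolov, V. Zyablov, V. Sidorenko and R. Fischer, "On a multiple-access in a vector disjunctive channel," arXiv:1301.5852, 2013.

[2] S.-C. Chang and J. K. Wolf, "On the T-user M-frequency noiseless multiple-access channel with and without intensity information," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[3] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[4] M. S. Pinsker and A. Yu. Sheverdyaev, "Transmission capacity with zero error and erasure," *Probl. Inf. Transm.*, vol. 6, 1970.

[5] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[6] D. Osipov, A. Frolov and V. Zyablov, "Multiple access system for a vector disjunctive channel," *Probl. Inf. Transm.*, vol. 48, 2012.

[7] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

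[8] V. Sidorenko and R. Fischer, "Low-complexity list decoding of Reed–Solomon coded pulse position modulation," *Proc. ITG Conf. on Systems, Communications and Coding*, 2013.

[9] R. Tamir, N. Weinberger and A. Guillén i Fàbregas, "Concatenated codes for short-molecule DNA storage with sequencing channels of positive zero-undetected-error capacity," arXiv:2602.12800, 2026.

[10] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[11] V. K. Amalladinne, J.-F. Chamberland and K. R. Narayanan, "A coded compressed sensing scheme for unsourced multiple access," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[12] A. Lancho, A. Fengler and Y. Polyanskiy, "Finite-blocklength results for the A-channel: applications to unsourced random access and group testing," arXiv:2210.01951, 2022.

[13] R. Cohen and Y. Cassuto, "Iterative decoding of LDPC codes over the q-ary partial erasure channel," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

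[14] E. Arıkan, "Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[15] V. Guruswami and P. Xia, "Polar codes: speed of polarization and polynomial gap to capacity," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[16] S. H. Hassani, K. Alishahi and R. Urbanke, "Finite-length scaling for polar codes," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[17] V. Guruswami and A. Velingker, "An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets," *Proc. Computational Complexity Conf.*, 2015.

[18] E. Şaşoğlu, E. Telatar and E. Arıkan, "Polarization for arbitrary discrete memoryless channels," *Proc. IEEE Inf. Theory Workshop*, 2009.

[19] E. L. Blokh and V. V. Zyablov, "Coding of generalized concatenated codes," *Probl. Inf. Transm.*, vol. 10, 1974.

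[20] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," *Trans. Third Prague Conf. on Information Theory*, 1962.

[21] A. Lafourcade and A. Vardy, "Asymptotically good codes have infinite trellis complexity," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[22] M. Mondelli, S. H. Hassani and R. Urbanke, "How to achieve the capacity of asymmetric channels," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
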